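# Concentration of Singular Values: Talagrand's Inequality Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real rectangular random matrix whose entries are independent, each confined to an interval of length one, and otherwise arbitrary. We prove that the vector of singular values of $X$ satisfies a Gaussian concentration inequality for arbitrary sets, once each singular value is allowed an error bounded by an absolute constant. No constant depends on the dimensions. The same holds for the eigenvalues of real symmetric matrices with such entries on and above the diagonal. In particular, every singular value function that is Lipschitz in the spectral norm is subgaussian, whether or not it is convex. The bounded error cannot be removed, and the result cannot be strengthened to a dimension-free logarithmic Sobolev inequality.

**Mathematics Subject Classifications (2020):** Primary 60B20, 60E15; secondary 15A18, 49J52.

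**Key words:** singular values, nonconvex spectral functions, concentration of measure, Talagrand's inequality, matrix perturbation, mixed discriminant.

## 1. Introduction

This paper starts from the nonsmooth analysis of singular values developed by Lewis and Sendov [15]. Their formulae show that first-order information passes from an absolutely symmetric function $f$ to the matrix function $f\circ\sigma$ without any convexity. Their main examples, the $k$th singular value $\sigma_k$ and the weighted sums $w^T\sigma$ behind Lidskii's theorem, are in general neither convex nor concave. We ask whether first-order information also controls such functions under *random* perturbations.

For Gaussian entries it does, because every Lipschitz function of a Gaussian vector is concentrated. For bounded independent entries, Talagrand's inequality [20] gives the same conclusion for convex functions, but it fails for general Lipschitz functions. We show that orthogonal invariance can replace convexity, at the price of a bounded error in each singular value. For $r\ge0$, $x\in\mathbb R^n$ and a nonempty set $\Omega\subset\mathbb R^n$, put

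$$d_r(x,\Omega)^2=\inf_{y\in\Omega}\sum_{k=1}^n(|x_k-y_k|-r)_+^2 .$$

Our main result, Theorem 7.2, provides absolute constants $K,c>0$ such that

$$\mathbb P(\sigma(X)\in\Omega)\;\mathbb E\exp\big(c\,d_K(\sigma(X),\Omega)^2\big)\le1 \tag{1}$$

for every nonempty Borel set $\Omega$ and every real random matrix $X$ with independent entries, each lying in an interval of length one. The means and variances of the entries are unrestricted otherwise.

Guionnet and Zeitouni [9] applied Talagrand's inequality to convex spectral functions, and Meckes and Szarek [19] treated traces of polynomials. Alon, Krivelevich and Vu [1] showed that the $k$th eigenvalue fluctuates by $O(k)$ and conjectured that the dependence on $k$ is unnecessary. Meckes [18] obtained $O(\sqrt k)$ for eigenvalues and singular values, the best published bound we know at this generality. Rigidity theorems such as [6] are much finer, but need centred entries and conditions on the variances.

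The conjecture of [1], up to the absolute constant, is the case of (1) in which $\Omega$ constrains one coordinate. The inequality itself concerns the joint law. For instance, it bounds by $O(1)$ the fluctuations of *every* singular value function that is 1-Lipschitz in the spectral norm. A union bound over dimension-free estimates for the separate $\sigma_k$ would give only $O(\sqrt{\log n})$.

The next section lists the known results we use. The rest of the paper has four parts. Sections 3 and 4 give two deterministic estimates for the effect of changing one entry. Sections 5 and 6 combine them into an entropy inequality for functions with a Lipschitz gradient. Section 7 deduces (1). Section 8 gives applications, and examples marking the limits of the result.

## 2. Definitions and Preliminary Results

Let $M_{n,m}$, with $n\le m$, be the space of real $n\times m$ matrices, and $S(n)$ the space of real symmetric $n\times n$ matrices. Singular values $\sigma(X)$ and eigenvalues $\lambda(A)$ are listed in nonincreasing order. A function on $\mathbb R^n$ is *symmetric* if it is invariant under permutations of the coordinates. A *singular value function* is a function of $X$ that depends only on $\sigma(X)$. We use the following notation.

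- $C$ and $c$ are positive absolute constants, which may change from line to line. The number $\delta\in(0,1/4]$ is a sufficiently small absolute constant. The constants in Sections 3–6 do not depend on it.
- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_2$ is an $L^2$ norm.
- $E_{pq}=e_pe_q^T+e_qe_p^T$ for $p\ne q$.
- For each $A\in S(n)$ we fix a real orthonormal basis with $Au_k=\lambda_ku_k$. The $p$th coordinate of $u_k$ is $u_k(p)$.
- For a function $\varphi$ of a family of signs, $\varphi^e$ is its value after the sign with index $e$ is reversed.
- $G(z)=G^A(z)=(A-z)^{-1}$.

For $z=t+iy$ with $y>0$, and any real vector $v$, we have

$$\operatorname{Im}v^TGv=y\|Gv\|^2,\qquad \int_{\mathbb R}\|Gv\|^2\,dt=\frac{\pi\|v\|^2}{y}. \tag{2}$$

SPECTRAL FUNCTION THEOREM. *Let $f$ be symmetric. If $f$ is convex, so is $f\circ\lambda$. If $f$ is differentiable, so is $f\circ\lambda$, with gradient $\sum_k\partial_kf(\lambda(A))u_ku_k^T$.*

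(See [13, 14].)

PERTURBATION INEQUALITIES. *For $A,B\in S(n)$ we have $\|\lambda(A)-\lambda(B)\|_\infty\le\|A-B\|$ and $\|\lambda(A)-\lambda(B)\|\le\|A-B\|_F$. If $B-A$ has at most one positive eigenvalue, then $\lambda_{k+1}(B)\le\lambda_k(A)$.*

(See [10].)

CUBE INEQUALITIES. *A real function of independent uniform signs satisfies the Poincaré inequality $\operatorname{Var}\varphi\le\frac14\sum_e\mathbb E(\varphi-\varphi^e)^2$. If $\varphi$ is the restriction of a convex 1-Lipschitz function and $M$ is a median, then $\mathbb P(|\varphi-M|\ge t)\le4e^{-t^2/16}$.*

(See [3] for the first statement. The second is Talagrand's [20]; see [18, Corollary 4].)

WEAK TYPE INEQUALITY. *If $\mu$ is a real measure of total variation at most one and $y,r>0$, then the set of $t$ with $|\int(x-t-iy)^{-1}d\mu(x)|>r$ has Lebesgue measure at most $C/r$.*

(This is Kolmogorov's theorem; see [7, Chapter III].)

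Throughout Sections 3 and 4 we consider two matrices

$$A\in S(n),\qquad B=A+E,\qquad E=sE_{pq},\qquad |s|\le2\delta .$$

The matrix $A+se_pe_q^T=B-se_qe_p^T$ is a rank one perturbation of both. Hence, for nonreal $z$,

$$\det(A-z)\,(1+sG^A_{pq})=\det(A+se_pe_q^T-z)=\det(B-z)\,(1-sG^B_{pq}). \tag{3}$$

## 3. Changing One Entry – the Uniform Estimate

Define

$$\gamma_{pq}(A)=\Big(\sum_ku_k(p)^2u_k(q)^2\Big)^{1/2}+\int_0^\infty\|G_{pq}(\cdot+iy)\|_2\,\frac{dy}{1+y}.$$

This is symmetric in $p$ and $q$. By (2) and Minkowski's inequality,

$$\sum_q\gamma_{pq}(A)^2\le C. \tag{4}$$

For a function $\Phi$ on $\mathbb R$, the error of the trapezoid rule for its trace is

$$R(\Phi)=\operatorname{tr}\Phi(B)-\operatorname{tr}\Phi(A)-s\big(\Phi'(A)_{pq}+\Phi'(B)_{pq}\big).$$

We estimate it through a two-endpoint version of Koplienko's spectral shift function [11].

LEMMA 3.1 (Trapezoid Rule). *If $\Phi'$ is 1-Lipschitz, then*

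$$|R(\Phi)|+\|\lambda(B)-\lambda(A)\|^2\le C|s|\big(\gamma_{pq}(A)+\gamma_{pq}(B)\big).$$

*Proof.* For $t$ outside the two spectra, let $\eta(t)=R((\cdot-t)_+)$. Since $R$ vanishes on affine functions, $\eta$ has compact support, and Taylor's formula gives $R(\Phi)=\int\Phi''\eta$.

By interlacing, the open intervals between $\lambda_k(A)$ and $\lambda_k(B)$ are disjoint and contain no eigenvalue of either matrix. On each of them $\eta$ is affine with slope $\pm1$. Thus $\|\lambda(B)-\lambda(A)\|^2\le4\int|\eta|$, and it suffices to bound $\int|\eta|$.

Let $z=t+iy$ and $\ell(w)=\log|1+w|-\operatorname{Re}w$. Evaluating $R$ on the function $x\mapsto\log|x-z|$ and using (3), we obtain

$$\ell(sG^A_{pq}(z))-\ell(-sG^B_{pq}(z))=-\pi\,\partial_y(P_y*\eta)(t),$$

where $P_y$ is the Poisson kernel. Call this quantity $\Xi(z)$. Integration in $y$ gives $\pi\int|\eta|\le\int_0^\infty\!\int|\Xi|\,dt\,dy$.

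Suppose first that $y\le1$. Write $1+sG^A_{pq}=\prod_k(\zeta_k-z)/(\lambda_k-z)$, where the $\zeta_k$ are the eigenvalues of the real matrix $A+se_pe_q^T$. The principal value of $\int\log|(\zeta_k-z)/(\lambda_k-z)|\,dt$ equals $\pi(|y-\operatorname{Im}\zeta_k|-y)$, which is at least $-\pi\operatorname{Im}\zeta_k$. These lower bounds sum to zero. Also $\int G^A_{pq}\,dt=0$, because $G^A_{pq}=O(|z|^{-2})$. Therefore $\int\ell(sG^A_{pq})\,dt\ge0$. As $\ell(w)\le2|w|\min(1,|w|)$, we get

$$\int|\ell(sG^A_{pq})|\,dt\le2\int\ell(sG^A_{pq})_+\,dt\le4|s|\,\|G^A_{pq}\|_2\,\|\min(1,|G^A_{pq}|)\|_2 .$$

The last factor is at most $C$ by the Weak Type Inequality. The same argument applies to $B$.

Now suppose that $y\ge1$. For $|w|\le1/2$ we have $\ell(w)=-\frac12\operatorname{Re}w^2+O(|w|^3)$, so

$$|\Xi|\le Cs^2\big(|G^A_{pq}|+|G^B_{pq}|\big)\big(|G^A_{pq}-G^B_{pq}|+|G^A_{pq}|^2+|G^B_{pq}|^2\big).$$

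Here $G^A_{pq}-G^B_{pq}=s(G^A_{pp}G^B_{qq}+G^A_{pq}G^B_{pq})$. Every resolvent entry is bounded by $1/y$ and has $L^2$ norm at most $\sqrt\pi$. Hence the last bracket has $L^2$ norm at most $C/y$.

In both cases $\int|\Xi|\,dt\le C|s|(1+y)^{-1}(\|G^A_{pq}\|_2+\|G^B_{pq}\|_2)$. Integrating in $y$ completes the proof. □

PROPOSITION 3.2 (Uniform Estimate). *Let $f$ be symmetric with a 1-Lipschitz gradient, and let $F=f\circ\lambda$. Then*

$$|F(B)-F(A)|\le2|s|\,|\nabla F(A)_{pq}|+s^2, \tag{5}$$

$$|F(B)-F(A)|\le|s|\big(|\nabla F(A)_{pq}|+|\nabla F(B)_{pq}|\big)+C|s|\big(\gamma_{pq}(A)+\gamma_{pq}(B)\big). \tag{6}$$

*Proof.* The functions $\frac12\|\cdot\|^2\pm f$ are convex, hence so are $\frac12\|\cdot\|_F^2\pm F$. This gives (5).

Let $g=\nabla f(\lambda(A))$. Exchanging two coordinates shows that $|g_k-g_l|\le|\lambda_k-\lambda_l|$. So there is a function $\Phi$ with 1-Lipschitz derivative and $\Phi'(\lambda_k)=g_k$ for all $k$. The function $f_1(x)=f(x)-\sum_k\Phi(x_k)$ has a 2-Lipschitz gradient that vanishes at $\lambda(A)$. With $F_1=f_1\circ\lambda$ and $d=\|\lambda(B)-\lambda(A)\|\le1$, we obtain

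$$|F_1(B)-F_1(A)|\le d^2,\qquad\nabla F_1(A)=0,\qquad|\nabla F_1(B)_{pq}|\le2d\,\gamma_{pq}(B).$$

Since $F=F_1+\operatorname{tr}\Phi$, inequality (6) follows from Lemma 3.1. □

## 4. Changing One Entry – the Local Estimate

The squares of the errors in (6) have a bounded sum along each row, but there are $n$ rows. We need a second estimate, whose errors are proportional to the local size of $\nabla f$. For this we smooth $f$, as Zimmermann [21] smooths compactly supported measures to obtain functional inequalities. Our kernel must have bounded support, since no eigenvalue may move by more than a constant.

Let $\psi(x)$ be the positive multiple of $\exp(-1/(1-x^2))$ on $(-1,1)$, extended by zero, for which $\int\psi^2=1$. Let $\xi_1,\dots,\xi_n$ be independent with density $\psi^2$, and write $\bar f(x)=\mathbb E f(x+\xi)$. Since $(-\log\psi^2)''\ge4$, the Brascamp–Lieb inequality [4] gives

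$$\operatorname{Var}\varphi(\xi_1)\le\mathbb E\varphi'(\xi_1)^2. \tag{7}$$

From now until the end of Section 6, $f$ is symmetric and continuously differentiable, and $F=\bar f\circ\lambda$. At a matrix $A$ define

$$g_k=\mathbb E\,\partial_kf(\lambda+\xi),\qquad\beta_k=\|\partial_kf(\lambda+\xi)\|_2,\qquad\alpha_p=\sum_k\beta_k^2u_k(p)^2,\qquad b_{pq}=|\nabla F(A)_{pq}| .$$

Then $|g_k|\le\beta_k$, and

$$\sum_qb_{pq}^2\le\alpha_p,\qquad\sum_p\alpha_p=\overline{\|\nabla f\|^2}(\lambda(A)). \tag{8}$$

### 4.1. A MIDPOINT VALUE

We compare $F(A)$ and $F(B)$ with a third number, chosen so that each comparison involves the gradient of $f$ near one of the two spectra only. Put

$$M(y)=\psi(y-B)\psi(y-A),\qquad O=\int M(y)\,dy,\qquad\chi(x)=\int\psi(y)\psi(y-x)\,dy .$$

The function $\chi$ is even, smooth and supported in $[-2,2]$, with $\chi(0)=1$. Write $\chi(x)=\int e^{i\nu x}\hat\chi(\nu)\,d\nu$, where $\hat\chi$ is real and rapidly decreasing. Since $Ou_k=\chi(B-\lambda_k)u_k$, we have

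$$O=\int e^{i\nu B}e^{-i\nu A}\hat\chi(\nu)\,d\nu . \tag{9}$$

Thus $\|O-I\|\le C|s|\le1/2$ when $\delta$ is small.

Let $\mathcal D(M_1,\dots,M_n)$ be the mixed discriminant, that is, $1/n!$ times the coefficient of $x_1\cdots x_n$ in $\det\sum_kx_kM_k$. Define

$$F(A,B)=\frac1{\det O}\int_{\mathbb R^n}f(y)\,\mathcal D(M(y_1),\dots,M(y_n))\,dy .$$

This is a normalized matrix element between two Slater determinants, of the kind studied by Löwdin [17]. Exchanging $A$ and $B$ transposes $M(y)$ and $O$, so

$$F(A,B)=F(B,A). \tag{10}$$

With the eigenvalues and eigenvectors of $A$, set $z_k=\lambda_k+2i$ and

$$a_k=u_k(p)^2+u_k(q)^2,\qquad r_k=\|G^B(z_k)Eu_k\|,\qquad\kappa_k=u_k^T\big(E-EG^B(z_k)E\big)u_k .$$

Note that $r_k^2\le\|Eu_k\|^2\le a_k$ and $\sum_ka_k=2$. Let $\mu_k$ be the spectral measure of $B-\lambda_k$ at the vector $u_k$. Because $Eu_k=(B-\lambda_k)u_k$,

$$r_k^2=\int\frac{x^2}{x^2+4}\,d\mu_k,\qquad\operatorname{Re}\kappa_k=\int\frac{4x}{x^2+4}\,d\mu_k,\qquad\operatorname{Im}\kappa_k=-2r_k^2 . \tag{11}$$

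LEMMA 4.1 (Midpoint Expansion). *We have*

$$|F(A,B)-F(A)|\le C\Big[\Big|\sum_kg_k\kappa_k\Big|+\sum_k\beta_kr_k^2+\sqrt{\alpha_p+\alpha_q}\,\Big(\|\kappa\|+\sum_kr_k^2\Big)\Big].$$

*Proof.* We first write $F(A,B)$ as an expectation. For $|y|<1$ let

$$\omega_y(x)=\frac{\psi(y-x)-\psi(y)\chi(x)}{x},\qquad v_k(y)=\omega_y(B-\lambda_k)Eu_k .$$

The functions $\omega_y$ are supported in $[-2,2]$, and are bounded and Lipschitz uniformly in $y$. They satisfy $\omega_y(0)=-\psi'(y)$ and $\int\psi(y)\omega_y\,dy=0$. In particular $\|v_k(y)\|\le Cr_k$. By construction,

$$M(\lambda_k+y)u_k=\psi(y)^2Ou_k+\psi(y)v_k(y).$$

Since $f$ is symmetric, the mixed discriminant in the definition of $F(A,B)$ may be replaced by $\det[u_l^TM(y_k)u_k]_{l,k}$. Consequently

$$F(A,B)=\mathbb E\big[f(\lambda+\xi)\det(I+Z)\big],\qquad Z_{lk}=\frac{u_l^TO^{-1}v_k(\xi_k)}{\psi(\xi_k)} . \tag{12}$$

The columns of $Z$ are independent and have mean zero. We claim that

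$$\sum_l\|Z_{lk}\|_2^2\le Cr_k^2,\qquad\|Z_{lk}\|_2^2\le Ca_ka_l,\qquad\Big\|Z_{kk}+\frac{\psi'(\xi_k)}{\psi(\xi_k)}\operatorname{Re}\kappa_k\Big\|_2\le Cr_k^2 . \tag{13}$$

The first bound is immediate, since $\|Z_{lk}\|_2^2=\int_{-1}^1(u_l^TO^{-1}v_k(y))^2dy$. For the others, (9) and the inequality $|e^{-i\nu x}-1|\le C(1+|\nu|)|x|/|x-2i|$ give $\|O^Tu_l-u_l\|\le Cr_l$. Hence

$$|u_l^TO^{-1}v_k-u_l^Tv_k|=|(u_l-O^Tu_l)^TO^{-1}v_k|\le Cr_lr_k .$$

As $\omega_y$ is Lipschitz, $\omega_y(B-\lambda_k)u_l$ differs from $\omega_y(\lambda_l-\lambda_k)u_l$ by at most $C\|Eu_l\|$. So $|u_l^Tv_k|\le C\sqrt{a_ka_l}$, which proves the second bound. Finally, $u_k^Tv_k=\int x\omega_y(x)\,d\mu_k$ and

$$\Big|x\omega_y(x)-\omega_y(0)\frac{4x}{x^2+4}\Big|\le\frac{Cx^2}{x^2+4},$$

so the third bound follows from (11).

Now expand $\det(I+Z)=\sum_JD_J$ into principal minors. Let $f(\lambda+\xi)=\sum_Jf_J$ be the orthogonal Hoeffding decomposition: $f_J$ depends only on the $\xi_k$ with $k\in J$, and has mean zero in each of them. The minor $D_J$ has the same two properties. Thus (12) and (7) give

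$$F(A,B)-F(A)=\sum_{J\ne\emptyset}\mathbb Ef_JD_J,\qquad\sum_{J\ni k}\|f_J\|_2^2\le\beta_k^2 .$$

*Sets of size one.* Integration by parts gives $-\mathbb E[f(\lambda+\xi)\psi'(\xi_k)/\psi(\xi_k)]=g_k/2$. By (13), these sets contribute $\frac12\sum_kg_k\operatorname{Re}\kappa_k$, with an error of at most $C\sum_k\beta_kr_k^2$.

*Sets of size two.* Here $D_{\{k,l\}}=Z_{kk}Z_{ll}-Z_{lk}Z_{kl}$, and the factors in each product are independent. The second products contribute at most

$$\sum_{k\ne l}\|f_{\{k,l\}}\|_2\|Z_{lk}\|_2^2\le C\sum_k\beta_kr_k^2 .$$

By (11) and (13), $\|Z_{ll}\|_2\le C|\kappa_l|$. So, by the Cauchy–Schwarz inequality in $l$, the first products contribute at most

$$C\sum_ka_k\beta_k\|\kappa\|\le C\sqrt{\alpha_p+\alpha_q}\,\|\kappa\|.$$

*Larger sets.* Put $a(J)=\sum_{k\in J}a_k$ and $j=\min J$. Hadamard's inequality, independence of the columns and (13) give

$$\|D_J\|_2^2\le\prod_{k\in J}\sum_{l\in J}\|Z_{lk}\|_2^2\le Ca_j\,a(J)\prod_{k\in J\setminus\{j\}}(Cr_k^2).$$

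Sets with $a(J)=0$ contribute nothing, and we omit them. Since $\sum_kr_k^2\le2$,

$$\sum_{|J|\ge3}\frac{\|D_J\|_2^2}{a(J)}\le C\sum_{N\ge2}\frac{(C\sum_kr_k^2)^N}{N!}\le C\Big(\sum_kr_k^2\Big)^2 .$$

Also $\sum_Ja(J)\|f_J\|_2^2\le\sum_ka_k\beta_k^2=\alpha_p+\alpha_q$. The Cauchy–Schwarz inequality finishes the proof. □

### 4.2. THE LOCAL ESTIMATE

In the rest of this section and in the next, integrals with no indicated variable are taken with respect to $t$ along the line $z=t+i$. For $x\in\mathbb R^n$ let

$$\phi_{p,x}(z)=\sum_k\frac{x_ku_k(p)^2}{\lambda_k-z}.$$

The vector of ones gives $G_{pp}$. At the matrix $A$, define $\Theta_p$ and $U_{pq}\ge0$ by

$$\Theta_p=|\phi_{p,g}|^2+|\phi_{p,\beta}|^2+\alpha_p|G_{pp}|^2,\qquad U_{pq}^2=b_{pq}^2+\alpha_p\gamma_{pq}^2+s^2\int\Theta_p\operatorname{Im}G_{qq}.$$

PROPOSITION 4.2 (Local Estimate). *We have*

$$|F(B)-F(A)|\le C\big(U_{pq}(A)+U_{qp}(A)+U_{pq}(B)+U_{qp}(B)\big).$$

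*Proof.* By (10), it suffices to bound the right-hand side in Lemma 4.1 by $C(U_{pq}(A)+U_{qp}(A))$.

If $\phi$ is bounded and analytic on $\operatorname{Im}z\ge1$, then Poisson's formula and Jensen's inequality give

$$|\phi(z_k)|^2\le\int|\phi|^2,\qquad\sum_lu_l(q)^2|\phi(z_l)|^2\le\int|\phi|^2\operatorname{Im}G_{qq}. \tag{14}$$

Put $\tau_{pq}=(\gamma_{pq}^2+s^2\int|G_{pp}|^2\operatorname{Im}G_{qq})^{1/2}$, so that $\sqrt{\alpha_p}\,\tau_{pq}\le U_{pq}$. The norm $\|G_{pq}(\cdot+iy)\|_2$ decreases in $y$, so $\int|G_{pq}|^2\le C\gamma_{pq}^2$. On the line of integration $|G_{qq}|^2\le\operatorname{Im}G_{qq}$. Hence, by (14),

$$|G_{pq}(z_k)|+|s\,G_{pp}(z_k)G_{qq}(z_k)|\le C\min(\tau_{pq},\tau_{qp}).$$

The matrix $N=E-EG^BE$ satisfies $N=E-EGE+EGEGN$. At $z_k$, the entries of $GEG$ with indices in $\{p,q\}$ are bounded by $C(|G_{pq}|+|sG_{pp}G_{qq}|)$. Therefore

$$\kappa_k=2su_k(p)u_k(q)-s^2u_k(p)^2G_{qq}(z_k)-s^2u_k(q)^2G_{pp}(z_k)+R_k, \tag{15}$$

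where $|R_k|\le Ca_k\min(\tau_{pq},\tau_{qp})$. For real $x$, exchanging the two sums and using (14) gives

$$\Big|\sum_kx_ku_k(p)^2G_{qq}(z_k)\Big|=\Big|\sum_lu_l(q)^2\phi_{p,x}(z_l)\Big|\le\Big(\int|\phi_{p,x}|^2\operatorname{Im}G_{qq}\Big)^{1/2}.$$

Apply this, and its version with $p$ and $q$ exchanged, to $x=g$, to $x=\beta$ and to the vector of ones. Taking imaginary parts of (15) in the last two cases, we find

$$\Big|\sum_kg_k\kappa_k\Big|+\sum_k\beta_kr_k^2\le C(U_{pq}+U_{qp}),\qquad\sum_kr_k^2\le C\tau_{pq}.$$

For the second bound we also used that the third term of (15) has $\ell^1$ norm at most $\tau_{pq}$, by (14).

Next we show that $\|\kappa\|\le C\tau_{pq}$. Only the second term of (15) still needs attention. We have

$$|G_{pp}(t+i)|^2\ge(\operatorname{Im}G_{pp}(t+i))^2\ge\sum_k\frac{u_k(p)^4}{((t-\lambda_k)^2+1)^2},$$

and $|G_{qq}(z_k)|^2\le C\operatorname{Im}G_{qq}(t+i)$ whenever $|t-\lambda_k|\le1$. So $\sum_ku_k(p)^4|G_{qq}(z_k)|^2\le C\int|G_{pp}|^2\operatorname{Im}G_{qq}$, as required.

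By symmetry in $p$ and $q$, we conclude that $\|\kappa\|+\sum_kr_k^2\le C\min(\tau_{pq},\tau_{qp})$. This bounds the last term in Lemma 4.1. □

## 5. Summing Along a Row

A *sign model* is a random matrix

$$A=A_0+\sum_{p<q}\varepsilon_{pq}h_{pq}E_{pq},$$

where $A_0\in S(n)$ and the numbers $|h_{pq}|\le\delta$ are fixed, and the $\varepsilon_{pq}$ are independent uniform signs. We index $\varepsilon$ and $h$ by unordered pairs. Reversing one sign is a perturbation of the kind studied above, with $|s|=2|h_{pq}|$, and we use this value in the definition of $U_{pq}$.

Fix $p$ and a set $T$ of indices different from $p$. Let $\mathbb E_T$ denote the average over the signs $\varepsilon_{pq}$, $q\in T$, with all other signs fixed. Define

$$L_T=\frac1{\alpha_p}\sum_{q\in T}U_{pq}^2 .$$

If $\alpha_p=0$, then every $U_{pq}$ vanishes and we set $L_T=0$.

LEMMA 5.1 (Row Sums). *We have $\mathbb E_TL_T^4\le C$.*

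*Proof.* Let $G^\circ$ be the resolvent of $A$ with row and column $p$ deleted, extended by zeros. It does not depend on the signs being averaged. With $x=Ae_p$, the Schur complement formula reads

$$G-G^\circ=\frac{Ge_pe_p^TG}{G_{pp}},\qquad Ge_p=G_{pp}(e_p-G^\circ x).$$

On the line $z=t+i$ put

$$w=\operatorname{Im}G_{pp}=\|Ge_p\|^2,\qquad V=\frac{w}{|G_{pp}|^2}=1+\|G^\circ x\|^2,\qquad m=\sum_{q\in T}h_{pq}^2\|G^\circ e_q\|^2 .$$

By (2), $\int w=\pi$.

For $y\in\mathbb R^n$ let $v=\sum_ky_ku_k(p)u_k$. Then $\phi_{p,y}=e_p^TGv$, so

$$|\phi_{p,y}|^2\le\|v\|^2w,\qquad|\phi_{p,y}|^2V=\|(G-G^\circ)v\|^2 .$$

Using (2) again, we obtain

$$\Theta_p\le3\alpha_pw,\qquad\int\Theta_pV\le12\pi\alpha_p . \tag{16}$$

(The second bound is a matrix form of a weighted estimate for Cauchy transforms in rank one perturbation theory; compare [16].)

Let $\mathcal Z=\mathcal Z(t)$ be the event $\|G^\circ x\|^2<m/4$. The Schur complement formula gives

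$$\sum_{q\in T}h_{pq}^2\operatorname{Im}G_{qq}\le m+\frac{w}{|G_{pp}|}\le m+1\le4V+m1_{\mathcal Z}.$$

Together with (4), (8) and (16), this yields $L_T\le C+C\int m1_{\mathcal Z}w$. By Jensen's inequality,

$$L_T^4\le C+C\int m^41_{\mathcal Z}w . \tag{17}$$

Fix $t$. The function $\|G^\circ x\|$ is convex and 1-Lipschitz in the signs, and $\mathbb E_T\|G^\circ x\|^2\ge m$. By the Cube Inequalities its median is at least $\sqrt m-C$, and hence $\mathbb E_T1_{\mathcal Z}\le Ce^{-cm}$.

Next let $Q=|G_{pp}|^2$. By Cramer's rule and (3), reversing the sign with index $e=\{p,q\}$ multiplies $G_{pp}$ by $(1-sG^B_{pq})/(1+sG^A_{pq})$. Thus

$$|Q-Q^e|\le C\delta\big(Q|G_{pq}|+Q^e|G_{pq}^e|\big).$$

Since $\sum_q|G_{pq}|^2\le1$, the Poincaré inequality bounds the variance of $Q$ by $C\delta^2\mathbb E_TQ^2$. For small $\delta$ it follows that $\mathbb E_TQ^2\le2(\mathbb E_TQ)^2$.

We always have $Q\le w$, and on $\mathcal Z$ we have $w\le(1+m)Q$. The Cauchy–Schwarz inequality now gives

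$$\mathbb E_T[m^41_{\mathcal Z}w]\le Cm^4(1+m)e^{-cm}\,\mathbb E_TQ\le C\,\mathbb E_Tw .$$

Integrate in $t$ and use (17). □

## 6. A Restricted Logarithmic Sobolev Inequality

In this section $A$ is a sign model, and $f$ is symmetric with a 1-Lipschitz gradient. The smoothed function $\bar f$ has the same properties, so both Propositions 3.2 and 4.2 apply to $F=\bar f(\lambda(A))$.

Let $\rho$ be the probability measure on the signs with density $e^F/\mathbb Ee^F$, and write $\rho[\cdot]$ for its expectation. For $e=\{p,q\}$ put $\Delta_e=|F-F^e|$. Proposition 3.2 shows that

$$\Delta_e\le2\min(b_e,b_e^e)\quad\text{whenever }\Delta_e>1, \tag{18}$$

$$\Delta_e\le W_e+W_e^e,\quad\text{where }W_e=b_e+C\delta\gamma_e . \tag{19}$$

With the constant of Proposition 4.2, define

$$\Gamma_{pq}=\min\{\Delta_e,\;C(U_{pq}+U_{pq}^e)\}\,1_{\{\Delta_e\le1\}} .$$

That proposition and (18) divide each increment between its two rows:

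$$\Delta_e\le2b_e+\Gamma_{pq}+\Gamma_{qp}. \tag{20}$$

For fixed $p$ and $T$, let $\rho_T$ denote conditional expectation under $\rho$, given all the signs except $\varepsilon_{pq}$, $q\in T$.

LEMMA 6.1 (One Row). *We have*

$$\sum_{q\in T}\rho_T[\Gamma_{pq}]^2\le C\sum_{q\in T}\rho_T\Big[b_{pq}^2+\frac{U_{pq}^2}{(1+L_T)^2}\Big].$$

*Proof.* Subtract a constant from $F$ so that $\mathbb E_Te^F=1$. Fix any number $\theta>\sum_{q\in T}\rho_T[b_{pq}^2]$, and define $\Psi>0$ by

$$\Psi^2=e^F\min(e^F,1/\theta).$$

Since $\log\Psi$ is a 1-Lipschitz function of $F$, we have

$$|\Psi-\Psi^e|\le\max(\Psi,\Psi^e)\Delta_e\le3(\Psi W_e+\Psi^eW_e^e).$$

Here we used (18) when $\Delta_e>1$ and (19) otherwise. The Poincaré inequality and (4) give

$$\mathbb E_T\Psi^2-(\mathbb E_T\Psi)^2\le18\,\mathbb E_T\Big[\Psi^2\sum_{q\in T}b_{pq}^2\Big]+C\delta^2\mathbb E_T\Psi^2\le18+C\delta^2\mathbb E_T\Psi^2 .$$

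As $\mathbb E_T\Psi\le1$, we conclude that $\mathbb E_T\Psi^2\le C$ for small $\delta$. Hence the sets $\mathcal H=\{e^F>1/\theta\}$ and $\mathcal L=\{e^F\le3/\theta\}$ satisfy

$$\rho_T[1_{\mathcal H}]\le C\theta,\qquad\mathbb E_T[e^{2F}1_{\mathcal L}]\le C. \tag{21}$$

Consider two sign patterns that differ only at $e=\{p,q\}$ and have $\Delta_e\le1$. Their $\rho$-masses differ by a factor of at most three. Either both lie in $\mathcal H$, where we use (19), or both lie in $\mathcal L$, where we use the second term in the definition of $\Gamma_{pq}$. Therefore

$$\rho_T[\Gamma_{pq}]\le C\rho_T[W_{pq}1_{\mathcal H}]+C\rho_T[U_{pq}1_{\mathcal L}].$$

By (4) and (21), $\sum_{q\in T}\rho_T[W_{pq}1_{\mathcal H}]^2\le C\theta$. For the other term,

$$\rho_T[U_{pq}1_{\mathcal L}]^2\le\rho_T\Big[\frac{U_{pq}^2}{(1+L_T)^2}\Big]\;\mathbb E_T\big[(1+L_T)^2e^F1_{\mathcal L}\big].$$

The last factor is at most $C$, by the Cauchy–Schwarz inequality, Lemma 5.1 and (21). Sum over $q$ and let $\theta$ decrease to its lower bound. □

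THEOREM 6.2 (Restricted Logarithmic Sobolev Inequality). *Let $A$ be a sign model, and let $f$ be symmetric with a 1-Lipschitz gradient. The relative entropy $H(\rho)=\rho[F]-\log\mathbb Ee^F$ satisfies*

$$H(\rho)\le C_0\,\rho\Big[\overline{\|\nabla f\|^2}(\lambda(A))\Big],$$

*where $C_0$ is an absolute constant.*

*Proof.* Order the pairs in any way, and let $\mathcal F_e$ be generated by the signs preceding $e$. A sign with mean $v$ has relative entropy at most $v^2$ with respect to a uniform sign. Given all the other signs, the $\rho$-mean of $\varepsilon_e$ has absolute value $\tanh(\Delta_e/2)\le\Delta_e$. The chain rule for entropy and (20) therefore give

$$H(\rho)\le\sum_e\rho\big[\rho[\Delta_e\mid\mathcal F_e]^2\big]\le C\sum_p\sum_{q\ne p}\Big(\rho[b_{pq}^2]+\rho\big[\rho[\Gamma_{pq}\mid\mathcal F_{\{p,q\}}]^2\big]\Big). \tag{22}$$

Fix $p$. List the other indices as $q_1,\dots,q_{n-1}$, following the order of the pairs $\{p,q\}$. Put $T_j=\{q_j,\dots,q_{n-1}\}$ and $T_n=\emptyset$. By Jensen's inequality, the last term in (22), for $q=q_j$, is at most $\rho[\rho_{T_j}[\Gamma_{pq_j}]^2]$.

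Now average over a uniformly random order of the pairs. Given $T_j$, the index $q_j$ is uniform in $T_j$. Thus Lemma 6.1, divided by $|T_j|$, yields

$$\operatorname{Ave}\sum_j\rho\big[\rho_{T_j}[\Gamma_{pq_j}]^2\big]\le C\operatorname{Ave}\rho\Big[\sum_jb_{pq_j}^2+\alpha_p\sum_j\frac{L_{T_j}-L_{T_{j+1}}}{(1+L_{T_j})^2}\Big].$$

The last sum is at most $\int_0^\infty(1+x)^{-2}dx=1$. By (8), the right-hand side is at most $C\rho[\alpha_p]$. Sum over $p$, and apply (22) and (8). □

## 7. Talagrand's Inequality Without Convexity

To pass from entropy to concentration we use the Hamilton–Jacobi argument of Bobkov, Gentil and Ledoux [2]. Gozlan, Roberto and Samson [8] showed that it needs the entropy inequality only for semiconvex functions. The regularization of Lasry and Lions [12] supplies the Lipschitz gradients required here.

LEMMA 7.1 (Sign Models). *There is an absolute constant $c_0>0$ such that every sign model $A$ and every nonempty set $\Omega\subset\mathbb R^n$ satisfy*

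$$\mathbb P(\lambda(A)\in\Omega)\;\mathbb E\exp\big(\tfrac12c_0\,d_2(\lambda(A),\Omega)^2\big)\le1 .$$

*Proof.* We may assume that the probability is positive and that $\Omega$ consists of nonincreasing vectors. Let $D$ be the union of all coordinate permutations of $\Omega+[-1,1]^n$. For $0<t<1$ define the symmetric functions

$$u(x)=\tfrac12\operatorname{dist}(x,D)^2,\qquad u_t(x)=\max_y\Big\{u(y)-\frac{\|x-y\|^2}{2t}\Big\}.$$

Then $u_t\ge u$, and $u_t=0$ on $D$.

The function $u-\frac12\|\cdot\|^2$ is concave, so the maximizer is unique. Hence $u_t(x)$ is continuously differentiable in $(t,x)$, and $\partial_tu_t=\frac12\|\nabla u_t\|^2$. The function $u_t+\|\cdot\|^2/(2t)$ is convex. The function $u_t-\|\cdot\|^2/(2(1-t))$ is concave, being the maximum over $y$ of a jointly concave function of $(x,y)$. So $\nabla u_t$ is 4-Lipschitz for $t\in[1/4,3/4]$.

Let $c_0=\min\{1/4,1/(8C_0)\}$ and $\vartheta(t)=c_0(2-4t)$. On this interval set

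$$\Lambda(t)=\frac1{\vartheta(t)}\log\mathbb E\exp\big(\vartheta(t)\,\bar u_t(\lambda(A))\big),$$

extended continuously to $t=1/2$. Let $\rho_t$ be the measure associated with $f=\vartheta(t)u_t$. For $t\ne1/2$, Theorem 6.2 gives

$$\Lambda'(t)=-\frac{4c_0}{\vartheta(t)^2}H(\rho_t)+\frac12\rho_t\Big[\overline{\|\nabla u_t\|^2}(\lambda(A))\Big]\ge0 .$$

Since $\bar u_{3/4}=0$ on $\Omega$, we obtain

$$\log\mathbb Ee^{c_0\bar u(\lambda(A))}\le c_0\Lambda(1/4)\le c_0\Lambda(3/4)\le-\log\mathbb P(\lambda(A)\in\Omega).$$

Finally, the function $v\mapsto(|v|-2)_+^2$ is convex, so the best matching of two nonincreasing vectors for this cost is the ordered one. Thus $\bar u(x)\ge\frac12d_2(x,\Omega)^2$ for every nonincreasing $x$. □

THEOREM 7.2 (Concentration Without Convexity). *There are absolute constants $K,c>0$ such that the following hold for every nonempty Borel set $\Omega\subset\mathbb R^n$.*

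(i) *If $A\in S(n)$ has independent entries on and above the diagonal, each taking values in a fixed interval of length one, then*

$$\mathbb P(\lambda(A)\in\Omega)\;\mathbb E\exp\big(c\,d_K(\lambda(A),\Omega)^2\big)\le1 .$$

(ii) *If $X\in M_{n,m}$ has independent entries, each taking values in a fixed interval of length one, then*

$$\mathbb P(\sigma(X)\in\Omega)\;\mathbb E\exp\big(c\,d_K(\sigma(X),\Omega)^2\big)\le1 .$$

*The intervals may differ from entry to entry.*

*Proof.* Assume first that the diagonal of $A$ is deterministic. Take an independent copy $A'$ and independent uniform signs, and put

$$A(\varepsilon)=\frac{A+A'}2+\sum_{p<q}\varepsilon_{pq}\frac{A_{pq}-A'_{pq}}2E_{pq}.$$

The pair $(A(\varepsilon),A(-\varepsilon))$ has the same law as $(A,A')$. Conditionally on $A$ and $A'$, the matrix $\delta A(\varepsilon)$ is a sign model.

Let $r=2/\delta$ and $c=c_0\delta^2/4$, and write $d(\varepsilon)=d_r(\lambda(A(\varepsilon)),\Omega)$. The Cauchy–Schwarz inequality and Lemma 7.1, applied to $\delta\Omega$, give

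$$\mathbb E_\varepsilon\Big[1_{\{\lambda(A(-\varepsilon))\in\Omega\}}e^{c\,d(\varepsilon)^2}\Big]\le\Big(\mathbb P_\varepsilon(\lambda(A(\varepsilon))\in\Omega)\;\mathbb E_\varepsilon e^{2c\,d(\varepsilon)^2}\Big)^{1/2}\le1 .$$

Averaging over $A$ and $A'$ proves (i) in this case, with $r$ in place of $K$.

In general, replace each diagonal entry by a fixed point of its interval. This moves each eigenvalue by at most one. Applying the case just proved to the set $\operatorname{cl}\Omega+[-1,1]^n$ gives (i) with $K=r+2$.

For (ii), apply (i) to the set $\Omega\times\mathbb R^m$ and the matrix $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$, whose $n$ largest eigenvalues are the singular values of $X$. □

## 8. Nonconvex Functions and Individual Singular Values

In the three corollaries below, $X$ is as in Theorem 7.2(ii). Their analogues for the eigenvalues of a matrix as in Theorem 7.2(i) have the same proofs.

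COROLLARY 8.1 (Lipschitz Functions). *Suppose that*

$$|f(x)-f(y)|\le\min\{a\|x-y\|_\infty,\;b\|x-y\|\}\quad\text{for all }x,y\in\mathbb R^n,$$

*and let $M$ be a median of $f(\sigma(X))$. Then for $t\ge0$,*

$$\mathbb P\big(|f(\sigma(X))-M|>Ka+bt\big)\le4e^{-ct^2}.$$

*In particular, a singular value function that is 1-Lipschitz in the spectral norm deviates from its median by at least $t$ with probability at most $4e^{-c't^2}$, where $c'>0$ is absolute.*

*Proof.* The set $\Omega=\{f\le M\}$ has probability at least $1/2$, and $f(x)\le M+Ka+b\,d_K(x,\Omega)$. Theorem 7.2 and Markov's inequality bound the upper tail. The lower tail follows by considering $-f$.

For the last claim, restrict the function to diagonal matrices, which gives $a=b=1$. The first bound covers $t\ge3K$, and the claim is trivial for $t<3K$ if $c'$ is small. □

For a locally Lipschitz absolutely symmetric $f$, the Clarke subdifferential formula [15, Theorem 3.7] puts the hypothesis in first-order form. It says that every Clarke subgradient of $f\circ\sigma$ has nuclear norm at most $a$ and Frobenius norm at most $b$. The corollary covers, for example, the spectral-norm distance to any nonempty orthogonally invariant set, and the largest gap between consecutive singular values. For the two families studied in [15] it gives the following.

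COROLLARY 8.2 (Individual Singular Values and Weighted Sums). *For every $k$, every $w\in\mathbb R^n$ and every $t\ge0$,*

$$\mathbb P\big(|\sigma_k(X)-\operatorname{Med}\sigma_k(X)|\ge t\big)\le4e^{-c't^2},$$

$$\mathbb P\big(|w^T\sigma(X)-\operatorname{Med}w^T\sigma(X)|>K\|w\|_1+t\|w\|\big)\le4e^{-ct^2}.$$

The eigenvalue version of the first bound removes the dependence on $k$ from the estimates of [1] and [18], as conjectured in [1].

COROLLARY 8.3 (Spectral Gaps). *Let $t>0$. Suppose that, with probability at least $1/2$, no singular value of $X$ lies in $(a-K-t,\,b+K+t)$. Then the probability that at least $j$ singular values lie in $[a,b]$ is at most $2e^{-cjt^2}$.*

*Proof.* Let $\Omega$ be the set of vectors with no coordinate in the larger interval. A vector $x$ with at least $j$ coordinates in $[a,b]$ has $d_K(x,\Omega)^2\ge jt^2$. □

We close with three examples. In each, $N$ is the number of ones among $m$ independent uniform variables with values in $\{0,1\}$.

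EXAMPLE 8.4 (The Bounded Error Is Needed). Place the variables on the diagonal of an $m\times m$ matrix $X$. Let $\Omega$ be the set of vectors in $\{0,1\}^m$ with at most $m/2$ ones. For $r<1$ we have $d_r(\sigma(X),\Omega)^2=(1-r)^2(N-\lfloor m/2\rfloor)_+$. This is of order $\sqrt m$ with probability bounded away from zero. So Theorem 7.2 fails for every $K<1$.

EXAMPLE 8.5 (Invariance Is Needed). Place the variables in a single row $X$. The spectral-norm distance from $X$ to the set of zero-one rows with at most $m/2$ ones is $(N-\lfloor m/2\rfloor)_+^{1/2}$. This 1-Lipschitz function of $X$ has fluctuations of order $m^{1/4}$.

EXAMPLE 8.6 (No Logarithmic Sobolev Inequality). For the same row, $\sigma_1(X)=\sqrt N$. Fix $r,L>0$. We claim that, for large $m$, no random variable $Y$ with $|Y-\sigma_1(X)|\le r$ satisfies $\operatorname{Ent}\varphi(Y)^2\le L\,\mathbb E\varphi'(Y)^2$ for all smooth Lipschitz $\varphi$.

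Indeed, the distribution function $P(x)=\mathbb P(Y\le x)$ satisfies

$$2^{-m}\le P(r)\le P(r+1)\le(m+1)^{(2r+1)^2}2^{-m}.$$

For $r\le x<x+h\le r+1$, take $\varphi$ equal to one up to $x$ and to zero from $x+h$ on, with $|\varphi'|\le2/h$. The supposed inequality gives

$$P(x)\log\frac1{P(x+h)}\le\frac{4L}{h^2}P(x+h).$$

For large $m$ the logarithm is at least $m/2$. So $P$ at least doubles over each step of length $h=4\sqrt{L/m}$. Then $P(r+1)/P(r)\ge2^{\lfloor1/h\rfloor}$, which contradicts the polynomial bound above.

Thus some restriction on $f$ in the passage through entropy is unavoidable. This is the gap between Gaussian concentration and the logarithmic Sobolev inequality first exhibited by Cattiaux and Guillin [5].
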